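# Nearly Tight Hardness of Agnostic DNF Learning and a Square-Root Barrier for Depth Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider learning over the uniform distribution with membership queries. Gopalan, Kalai and Klivans (2008) learn $s$-term DNF agnostically, to excess error $\epsilon\ge 1/s$, in time $s^{O(\log(1/\epsilon)\log\log s)}$. The boosting theorem of Feldman (2009) turns this into a $2^{\tilde O(\log^2 s)}$-time learner for depth-3 circuits of size $s$.

We show that both exponents are essentially optimal if the security of Goldreich's generator is governed by the expansion of its hypergraph. Agnostic DNF learning then requires time $s^{\log(1/\epsilon)/(\log\log s)^{O(1)}}$, which is superpolynomial already at $\epsilon=2^{-(\log\log s)^{O(1)}}$. Learning depth-3 circuits requires time $2^{(\log s)^{2-o(1)}}$. The second bound comes from exponentially secure pseudorandom functions on $N$ bits with depth-3 circuits of size $2^{N^{1/2+o(1)}}$. Under the same assumption, natural proofs therefore cannot improve the exponent $1/2$ in the known depth-3 lower bounds.

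By a different method we show that nearly exponential hardness of the standard Ring-LWE problem also rules out polynomial-time agnostic learning of DNF.

## 1 Introduction

Over the uniform distribution, membership queries make it possible to learn DNF formulas in polynomial time [18]. They also make it possible to learn decision trees agnostically, that is, with no assumption on the labels [14]. Gopalan, Kalai and Klivans asked whether $s$-term DNF can be learned agnostically in time polynomial in $s$, $1/\epsilon$ and the number of variables [15]. Their algorithm, combined with a theorem of Mansour [24], takes time $s^{O(\log(1/\epsilon)\log\log s)}$ for $\epsilon\ge1/s$. Here and below we omit polynomial factors in the number of variables.

Distribution-specific agnostic boosting, due to Feldman [12] and to Kalai and Kanade [19], links this question to the next level of the circuit hierarchy. Feldman proved that an agnostic learner for a class yields a PAC learner, over the same distribution, for low-weight thresholds of that class. He pointed out that an agnostic DNF learner would therefore learn depth-3 circuits. The reduction sets $\epsilon$ to about $1/s$ and gives time $2^{O(\log^2 s\log\log s)}$ for circuits of size $s$ (see [4, Table 1]).

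A recent algorithm learns DNF agnostically in polynomial time for constant, and even inverse-polylogarithmic, $\epsilon$ [11]. It leaves open the inverse-polynomial accuracy that boosting needs.

The exponent $\log^2s$ has a counterpart in circuit complexity. Parity on $N$ bits requires depth-3 size $2^{\Omega(\sqrt N)}$ [17]. The best bound for an explicit function was only recently raised to $2^{\omega(\sqrt N)}$ [26].

### 1.1 Our Results

All of these learning problems are easy if $\mathrm P=\mathrm{NP}$, so our lower bounds are conditional. The first two use Assumption 2.2, which says that for some family of predicates Goldreich's generator [13] has security $2^{R^{\Omega(1)}}$ whenever sets of up to $R$ edges expand. This is a strong assumption, and we discuss it in Section 2.2.

**Theorem 1.1** *Under Assumption 2.2 there is a constant $c$ such that, for all large $s$ and all $1/s\le\epsilon\le2^{-(\log\log s)^c}$, agnostic learning of $s$-term DNF to excess error $\epsilon$ with membership queries requires time*
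$$s^{\log(1/\epsilon)/(\log\log s)^c}.$$
*This holds for formulas on at most $\log^2s$ variables.*

Throughout this range the exponent is within a factor $(\log\log s)^{O(1)}$ of the upper bound. In particular, the largest value of $1/\epsilon$ attainable in polynomial time lies between the polylogarithmic value of [11] and $2^{(\log\log s)^{O(1)}}$.

**Theorem 1.2** *Under Assumption 2.2 there is a bound $S(N)=2^{N^{1/2+o(1)}}$ for which the following hold.*

1. *There is a distribution over depth-3 circuits of size $S(N)$ on $N$ variables whose truth table no circuit of size $2^{N^2}$ distinguishes from uniform with advantage $1/10$.*
2. *No natural property is useful against depth-3 circuits of size $S(N)$.*
3. *PAC learning depth-3 circuits of size $s$ to error $1/4$, over the uniform distribution and with membership queries, requires time $2^{(\log s)^{2-o(1)}}$.*

Our third theorem gives a weaker bound from a standard problem. It makes no assumption about expanders.

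**Theorem 1.3** *Suppose that Ring-LWE over power-of-two cyclotomic rings of degree $n$, with quasi-polynomial modulus, has security $2^{n/\mathrm{polylog}\,n}$ (Assumption 2.3). Then for infinitely many $s$, agnostic learning of $s$-term DNF on at most $\log^2 s$ variables, to excess error $1/s$ and with membership queries, requires time $s^{(\log\log s)^{1-o(1)}}$.*

Either assumption therefore gives a negative answer to the question of [15]. By [12, Theorem 3.2], either one also rules out efficient *weak* agnostic learning of DNF.

### 1.2 Techniques

Suppose that $f(x)$ is determined by $g$ bits of information about $x$, each of which can be checked by a decision tree of depth $w$. Then $f$ has depth-3 size about $2^{g+w}$, and it has correlation about $2^{-g}$ with a DNF of about $2^w$ terms. We want such an $f$ to be pseudorandom on as many as $gw$ variables.

For Theorems 1.1 and 1.2 we let each input $x$ be an edge of a hypergraph. Its vertices are the leaves that $x$ reaches in about $\kappa$ random decision trees of depth about $N/\kappa$. We first fix a short syndrome of $x$, so that distinct inputs are at distance more than $\kappa$. The main technical result, Theorem 3.1, says that this hypergraph expands. It is unconditional.

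A direct union bound fails because an input takes $N$ bits to describe, while nearby inputs collide with probability far above $2^{-N}$. We therefore treat one distance scale at a time, and describe clusters of small diameter relative to one of their points. This proves expansion outside a small exceptional set, which suffices for agnostic learning. To remove the exceptions, we let the trees branch only on short linear hashes of what they read. The bad events then depend only on differences of inputs.

For Theorem 1.3 we start from the ring product of Banerjee, Peikert and Rosen [7]. Modulo 1, a coefficient of this product is close to a sum of products modulo very small primes. Each small product depends on a few counts, and these counts are concentrated. Interpolation then writes the whole sum, on a large set of inputs, as a short sum of juntas.

### 1.3 Related Work

Kharitonov proved hardness of learning circuits of a sufficiently large constant depth [20]. Applebaum and Raykov [3] and Daniely and Vardi [10] proved hardness for depth 3 over the uniform distribution, but only for learners that use random examples.

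The idea of obtaining pseudorandom functions by mapping inputs to the edges of an expander is from [3]. Oliveira, Santhanam and Tell related expanders with simple neighbor functions to natural proofs, in particular for DNFs of parities [25]. Expanders with cheap neighbor functions also underlie tabulation hashing [28].

An exponentially secure pseudorandom function of linear size and logarithmic depth would have depth-3 size $2^{O(N/\log\log N)}$ by Valiant's depth reduction [29]. See [9] for a linear-size candidate. Loff *et al.* give an unconditional barrier for natural proofs that are themselves computable in $\mathrm{AC}^0$ [22].

In Section 3 we use the ball-growing decomposition of [5]. In Section 4 we use the hybrid argument of [7] and the treatment of iterated products by Chinese remaindering and discrete logarithms [8]. We also use interpolation on the likely values of a count [1]. Adding many small products by one short protocol goes back to [16, 6].

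## 2 Preliminaries

Logarithms are base 2 and distances are Hamming distances. Boolean functions take values in $\{-1,1\}$, with $1$ meaning true. We write $U$ for the uniform distribution on $\{0,1\}^N$, and $\langle f,g\rangle=\mathbf E_U[fg]$. We identify a CNF $Z$ with its set of satisfying assignments and write $\mathbf 1_Z$ for its $0/1$ indicator. Depth-3 circuits are ORs of CNFs, and their size is the number of gates.

A *natural property* [27] is a set containing a $2^{-O(N)}$ fraction of all truth tables and decidable by circuits of size $2^{O(N)}$. It is *useful* against a class if, for infinitely many $N$, it contains no function of the class.

### 2.1 Agnostic Learning

Let $\Delta(f,h)=\Pr_U[f\ne h]=(1-\langle f,h\rangle)/2$. An agnostic learner for a class $C$ has query access to an arbitrary Boolean function $f$. With probability at least $2/3$ it outputs a circuit $h$ such that $\Delta(f,h)\le\min_{c\in C}\Delta(f,c)+\epsilon$. A PAC learner has to succeed only when $f\in C$. We use the following form of the standard passage from learners to distinguishers.

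**Lemma 2.1** *Let $\epsilon\ge2^{-N/8}$. Suppose that $s$-term DNF on $N$ variables is agnostically learnable to excess error $\epsilon$ in time $2^{N/2}$. Then there is a randomized test of size $2^{O(N)}$ on truth tables with two properties.*

1. *It accepts a random function with probability $o(1)$.*
2. *It accepts $f$ with probability at least $2/3$ if $|\langle f,\mathbf 1_Z\rangle|\ge4\epsilon$ for some CNF $Z$ with at most $s$ clauses.*

**Proof:** Run the learner on $f$ and on $-f$. Accept if either output has error at most $1/2-\epsilon$ on its target.

There are fewer than $2^{2^{N/2}+1}$ possible outputs. By Hoeffding's inequality, each is this close to a random $f$ or to its negation with probability at most $2\exp(-2\cdot2^{3N/4})$. This proves the first property.

The functions $1$ and $1-2\cdot\mathbf 1_Z$ are DNFs with at most $s$ terms. Their correlations with $f$ differ by at least $8\epsilon$. So one of them has error at most $1/2-2\epsilon$ on $f$ or on $-f$, which proves the second property. □

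### 2.2 Assumptions

A hypergraph of *locality* $d$ is a list of edges, each an ordered tuple of $d$ distinct vertices. It is *$R$-expanding* if any $a\le R$ edges cover at least $0.9da$ vertices. Given a predicate $P$ on $d$ bits, Goldreich's generator assigns a random bit to every vertex and outputs the value of $P$ on every edge.

**Assumption 2.2** *There are $\delta\in(0,1)$ and predicates $P_d:\{0,1\}^d\to\{-1,1\}$ such that the following holds for all large $R$. For every $R$-expanding hypergraph with at most $2^{R^\delta}$ edges and locality $\log R\le d\le R^\delta$, no circuit of size $2^{R^\delta}$ distinguishes the output of the generator from uniform with advantage $1/10$.*

Goldreich proposed that hardness should be exponential in the expansion [13]. The known lower bounds against linear, algebraic and sum-of-squares attacks are also derived from expansion [2, 21].

Assumption 2.2 goes beyond the usual formal versions, such as those in [3], because it does not require $R$ to be a power of the number of vertices. Remark 3.4 removes this difference for predicates that depend on a few Hamming weights. The predicate may have arbitrary complexity, which matters because simple predicates can fail at long stretch [25]. A natural candidate is the XOR of half of the inputs with a random function of the other half.

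Our second assumption concerns the Ring-LWE problem of Lyubashevsky, Peikert and Regev [23], in its usual form with a short secret. Let $\mathcal R=\mathbb Z[X]/(X^n+1)$ and $\mathcal R_q=\mathcal R/q\mathcal R$. A sample with secret $\xi$ is a pair $(a,a\xi+e)$, where $a\in\mathcal R_q$ is uniform and $e$ is drawn from a distribution $\chi$.

**Assumption 2.3** *There is a constant $b\ge1$ such that for every large power of two $n$ there are*

- *a prime $q\equiv1\pmod{2n}$ with $\log^3n\le\log q\le\log^4n$, and*
- *a distribution $\chi$ on elements of $\mathcal R$ with coefficients in $[-n,n]$,*

*with the following property. For $S=2^{n/\log^bn}$, no circuit of size $S$ distinguishes with advantage $1/S$ between up to $S$ samples with a common secret $\xi\sim\chi$ and the same number of uniform pairs.*

For such moduli and truncated Gaussian $\chi$, the usual lattice-reduction attacks take time $2^{n/\mathrm{polylog}\,n}$.

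## 3 Nearly Tight Lower Bounds

**Theorem 3.1** *Fix $c\ge1$. Let $N$ be large, let $R=\lceil N^c\rceil$, and let $1\le\kappa\le\sqrt N$ be an integer. There are maps $H,T_1,\dots,T_L$ on $\{0,1\}^N$ and a set $E\subseteq\{0,1\}^N$ with the following properties.*

1. *$H$ consists of at most $\kappa\Lambda$ parities, each of at most $\lceil N/\kappa\rceil$ variables.*
2. *$\log R\le L\le\kappa\Lambda$, and each $T_l$ is computed by a decision tree of depth at most $\Lambda N/\kappa$.*
3. *If $A$ is disjoint from $E$, $|A|\le R$, and $H$ is constant on $A$, then $\sum_l|T_l(A)|\ge0.99L|A|$.*

*This can be achieved in either of two ways:*

*(a) with $\Lambda=(\log N)^{O(1)}$ and $|E|\le2^N/N$;*

*(b) with $\Lambda=2^{O(\sqrt{\log N})}$ and $E=\emptyset$.*

We first give a sufficient condition for property 3, and then show that two kinds of random trees meet it.

### 3.1 A Criterion for Expansion

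Each tree works in $IJ$ *stages*. After $j$ stages, tree $l$ has given $x$ a *name* $T_l^j(x)$, which is a string extending $T_l^{j-1}(x)$. The name $T_l^0(x)$ is empty, and $T_l=T_l^{IJ}$. A *node* of stage $j$ is a pair $(l,\sigma)$, where $\sigma$ is a possible name after $j-1$ stages.

For $0\le i<I$, *phase* $i$ consists of stages $iJ+1,\dots,(i+1)J$. We are given integer scales $\tau_0<\dots<\tau_I$ with $\tau_I>N$. Put
$$\eta=\frac1{200I},\qquad D_i=\Big\lceil\frac{2\tau_{i+1}\log R}{\eta}\Big\rceil .$$

Let $j$ be a stage of phase $i$. A node $(l,\sigma)$ of stage $j$ *fails on* $A$ if there are $x,x'\in A$ at distance at least $\tau_i$ such that
$$T_l^{j-1}(x)=T_l^{j-1}(x')=\sigma\quad\text{and}\quad T_l^j(x)=T_l^j(x').$$
A set $A$ of size at most $R$ is *$\beta$-bad* if, for some phase $i$, it has diameter at most $D_i$ and more than $\beta|A|$ nodes of a single stage of that phase fail on it.

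**Lemma 3.2** *Let $G\ge 2$ be an integer with $G^J\ge R$, and let $L\ge4GJ^2\beta/\eta$. Suppose that $|A|\le R$, that distinct points of $A$ are at distance at least $\tau_0$, and that no subset of $A$ is $\beta$-bad. Then $\sum_l|T_l(A)|\ge0.99L|A|$.*

**Proof:** We start with $A_l=A$ for every $l$, and delete points from these sets in each phase. We maintain the following invariant at the start of phase $i$:

$(*)$ Distinct points of $A_l$ with the same name $T_l^{iJ}$ are at distance at least $\tau_i$.

It holds for $i=0$. We show that each phase needs at most $2\eta L|A|$ deletions in total. At the end $T_l$ is injective on $A_l$, because $\tau_I>N$. Since $2\eta I=0.01$, the lemma follows.

*Sets of small diameter.* Fix $i$ and the current sets $A_l$. For $P\subseteq A$ define
$$\mathrm{def}_j(P)=\sum_l\Big(|A_l\cap P|-|T_l^j(A_l\cap P)|\Big).$$
For $0\le u\le J$, let $e_u$ be the maximum of $\mathrm{def}_{iJ+u}(P)/|P|$ over nonempty $P\subseteq A$ of diameter at most $D_i$ and size at most $G^u$. Then $e_0=0$.

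Let $u\ge1$, let $j=iJ+u$, and let $P$ be such a set. For each $l$, divide $A_l\cap P$ into *cells* according to the name $T_l^{j-1}$. Call a cell *large* if it has more than $2GJ$ points. Let $M$ be the total size of the large cells over all $l$.

Choose a uniformly random $P'\subseteq P$ of size $\lceil|P|/G\rceil\le G^{u-1}$, and put $p=|P'|/|P|\ge1/G$. A large cell of size $a$ contributes at least $pa-1\ge pa(1-\frac1{2J})$ to the expectation of $\mathrm{def}_{j-1}(P')$. On the other hand $\mathrm{def}_{j-1}(P')\le e_{u-1}p|P|$. Therefore
$$M\le\big(1-\tfrac1{2J}\big)^{-1}e_{u-1}|P|.$$

Different cells correspond to different nodes of stage $j$. If $T_l^j$ is not injective on a cell, then by $(*)$ the corresponding node fails on $P$. As $P$ is not $\beta$-bad, there are at most $\beta|P|$ such cells. Hence $\mathrm{def}_j(P)\le M+2GJ\beta|P|$, and so
$$e_u\le\big(1-\tfrac1{2J}\big)^{-1}e_{u-1}+2GJ\beta .$$
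Since $(1-\frac1{2J})^{-J}\le2$, we obtain $e_J\le4GJ^2\beta\le\eta L$.

*Decomposition.* Write $\tau=\tau_{i+1}$. Pick a point of $A$, and let $B_k$ be the set of points of $A$ within distance $k\tau$ of it. Take the least $k\ge0$ with $|B_{k+1}|\le(1+\eta)|B_k|$. Then $2^{\eta k}\le(1+\eta)^k\le R$, so $B_k$ has diameter at most $D_i$. Call $B_k$ a *piece*, discard $B_{k+1}\setminus B_k$, and repeat on $A\setminus B_{k+1}$. In the end at most $\eta|A|$ points are discarded, and different pieces are at distance more than $\tau$.

Delete the discarded points from every $A_l$. Then, for each $l$ and each piece $P$, keep only one point of $A_l\cap P$ with each name $T_l^{(i+1)J}$. The first step makes at most $\eta L|A|$ deletions. The second makes at most $e_J|A|\le\eta L|A|$. Two remaining points of $A_l$ with the same name lie in different pieces, so $(*)$ holds for $i+1$. □

### 3.2 The Random Trees

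**Proof of Theorem 3.1:** A *probe* is a list of $\lceil N/\kappa\rceil$ independent uniform coordinates. It misses a given set of $k$ coordinates with probability at most $e^{-k/\kappa}$.

In both constructions every node has its own independent probe, and $I$ is the least index with $\tau_I>N$. The scales will at least double, so $1\le I\le\log N$. We set $L=\lceil4GJ^2\beta/\eta\rceil$, and our choices will give $\log R\le L\le\kappa\Lambda\le R$. The depth of each tree is at most $IJ\lceil N/\kappa\rceil$. We use twice the fact that a given point lies in at most
$$(N+1)^{aD}\le N^{2aD}\tag{1}$$
sets of size $a$ and diameter at most $D$.

*Construction (a).* Each node appends to the name of $x$ the values of $x$ on its probe. Set
$$G=2,\qquad J=\lceil\log R\rceil,\qquad\tau_i=2^i\lceil6\kappa\log R\rceil,\qquad\beta=\max_{i<I}\frac{8\kappa D_i\log N}{\tau_i}.$$
Then $\beta=O(\kappa\log^3N)$ and $L=O(\kappa\log^6N)$.

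Fix a set $A$ of size $a\le R$ and a stage $j$ of phase $i$. Condition on the probes of all earlier stages. If $m$ nodes fail on $A$, this is witnessed by $m$ triples $(l,x,x')$ that belong to distinct nodes. There are at most $LR^2\le R^3$ triples, and distinct nodes have independent probes. So the probability that at least $m$ nodes fail is at most
$$\big(R^3e^{-\tau_i/\kappa}\big)^m\le2^{-m\tau_i/(2\kappa)}.$$
For $m\ge\beta a$ this is at most $N^{-4aD_i}$.

Let $E$ be the union of all $\beta$-bad sets. By (1), a given point lies in $E$ with probability at most $IJ\sum_{a\ge2}N^{-2a}\le1/N$. Fix probes for which $|E|\le2^N/N$.

*Construction (b).* Let $\ell_j=4^j\lceil3\log R\rceil$. A node of stage $j$ reads its probe and applies its own uniformly random $\mathbb F_2$-linear map with $\ell_j$ output bits. It appends only these bits to the name. A name after $j-1$ stages thus has fewer than $\ell_j/3$ bits. Set
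$$J=\lceil\sqrt{\log R}\,\rceil,\qquad G=2^J,\qquad\tau_i=\kappa\ell_{(i+1)J},\qquad\beta=\max\frac{12D_i\log N}{\ell_j},$$
where the maximum is over phases $i$ and stages $j$ of phase $i$. Since $\tau_{i+1}/\ell_j\le16^J\kappa$, both $\beta$ and $L$ are $\kappa2^{O(\sqrt{\log N})}$.

Each node now computes a linear function of $x$. Consider a stage $j$ of phase $i$. A node of this stage vanishes on a given vector of weight at least $\tau_i$ with probability at most
$$e^{-\tau_i/\kappa}+2^{-\ell_j}\le2^{1-\ell_j}.$$
Call a node of this stage *suspect* for $A$ if it vanishes on some $x+x'$ of weight at least $\tau_i$ with $x,x'\in A$. We do not require that $x$ or $x'$ reach the node. Every node that fails on $A$ is suspect.

The stage has at most $L2^{\ell_j/3}$ nodes, and $\ell_j/3\ge4\log R$. So for $|A|=a\le R$, the probability that at least $m$ of them are suspect is at most
$$\big(L2^{\ell_j/3}\cdot R^2\cdot2^{1-\ell_j}\big)^m\le2^{-m\ell_j/3}.$$
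For $m\ge\beta a$ this is at most $N^{-4aD_i}$.

Translating $A$ does not change its suspect nodes. It is therefore enough to take a union bound over the sets that contain $0$. By (1), with probability $1-o(1)$ there is no $\beta$-bad set at all. Fix such a choice and let $E=\emptyset$.

*The map $H$.* In either construction, let $H$ consist of $\lceil8\tau_0\ln N\rceil$ independent parities, each a uniformly random linear form of a fresh probe. On a vector of weight $1\le k<\tau_0$, one such parity is nonzero with probability at least
$$\tfrac12(1-e^{-k/\kappa})\ge\tfrac14\min(1,k/\kappa)\ge k/(4\tau_0).$$
So $H$ vanishes on this vector with probability at most $N^{-2k}$. There are at most $N^k$ vectors of weight $k$. We may therefore fix $H$ so that distinct points with the same value of $H$ are at distance at least $\tau_0$. Lemma 3.2 now gives property 3. □

### 3.3 Pseudorandom Functions and Learning

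**Theorem 3.3** *Suppose that Assumption 2.2 holds. Let $N$ be large and let $1\le\kappa\le\sqrt N$ be an integer. With $\Lambda$ and $E$ as in either case of Theorem 3.1, there is a distribution over functions $f:\{0,1\}^N\to\{-1,1\}$ with two properties.*

1. *No circuit of size $2^{N^2}$ distinguishes the truth table of $f$ from uniform with advantage $1/10$.*
2. *For each $f$, the cube can be partitioned into at most $2^{\kappa\Lambda}$ CNFs $Z$, each with at most $2^{\Lambda N/\kappa}$ clauses, such that $f$ is constant on each $Z\setminus E$.*

**Proof:** Apply Theorem 3.1 with $c=2/\delta$. To each $x\notin E$ associate the edge whose $l$-th vertex is $(l,H(x),T_l(x))$. Edges with different values of $H$ are disjoint. By property 3 of that theorem, the hypergraph is therefore $R$-expanding. It has at most $2^N$ edges and locality $\log R\le L\le R^\delta$.

For $x\notin E$, let $f(x)$ be the output of the generator on the edge of $x$. For $x\in E$, let $f(x)$ be an independent random sign. These signs can be fixed inside any distinguisher, so Assumption 2.2 gives the first property.

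For the second, fix the bits assigned to the vertices, giving unused vertices the bit $0$. Partition the inputs by the value $z$ of $H(x)$ and by the $L$ bits at the vertices $(l,z,T_l(x))$. Once $z$ is fixed, each of these bits is computed by a decision tree of depth at most $\Lambda N/\kappa$. So is each parity in $H$. A part is thus defined by at most $2\kappa\Lambda$ conditions, each a CNF with at most $2^{\Lambda N/\kappa}$ clauses. Multiplying $\Lambda$ by a constant gives the stated bounds. □

**Proof of Theorem 1.1:** Put $w=\log s$ and $g=\log(1/\epsilon)\le w$. Let $\Lambda=(\log w)^{O(1)}$ be a bound for case (a) of Theorem 3.3 that is valid for all large $N\le w^2$. Choose $c$ so that $(\log w)^c\ge16\Lambda^2$. Then $g\ge16\Lambda^2$. Set
$$\kappa=\lfloor g/(2\Lambda)\rfloor,\qquad N=\lfloor\kappa w/\Lambda\rfloor .$$
For large $s$ we have $gw/(8\Lambda^2)\le N\le w^2$, as well as $\kappa\le\sqrt N$ and $g\le N/8$.

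Let $f$ be any function in the support of the distribution. Every part $Z$ of its partition has at most $s$ clauses, and $\sum_Z|\langle f,\mathbf 1_Z\rangle|\ge1-2/N$. So some part satisfies
$$|\langle f,\mathbf 1_Z\rangle|\ge2^{-g/2-1}\ge4\epsilon .$$
By Lemma 2.1, a learner with running time at most $2^{N/2}$ would give a test of size $2^{O(N)}$ and advantage $2/3-o(1)$. Fixing its coins contradicts Theorem 3.3. The running time therefore exceeds $2^{N/2}\ge s^{g/(16\Lambda^2)}$. □

**Proof of Theorem 1.2:** Use case (b) of Theorem 3.3 with $\kappa=\lfloor\sqrt N\rfloor$. The function $f$ is the OR of the parts on which it is true. It therefore has depth-3 size $S_0(N)=2^{\sqrt N\cdot2^{O(\sqrt{\log N})}}$, where we take $S_0$ to be increasing. Let $S(N)=S_0(N\lceil\log N\rceil)$. This proves the first claim.

Suppose that a natural property has density at least $2^{-kN}$ for an integer $k$. Given a function on $(k+2)N$ variables, fix the first $(k+1)N$ variables in all possible ways. Accept if any restriction has the property. This test has size $2^{O(N)}$ and accepts a random function with probability $1-o(1)$. By the first claim, for all large $N$ it also accepts a function of depth-3 size $S_0((k+2)N)\le S(N)$. Restrictions do not increase size, so the property is not useful. This proves the second claim.

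For the third, choose the largest $N$ with $S(N)\le s$, so that $N=(\log s)^{2-o(1)}$. Suppose that a learner runs in time $2^{N/2}$. Run it on a truth table and accept if its output has error at most $1/4$. This test accepts each of our functions with probability at least $2/3$. By the counting argument in Lemma 2.1, it accepts a random function with probability $o(1)$. This contradicts the first claim. □

**Remark 3.4** Suppose that $P_d$ depends only on the number of ones in each of $O(1)$ fixed sets of its inputs. Then Assumption 2.2 is needed only for hypergraphs on $n$ vertices with $R\ge n^{0.99}$.

To see this, take $c=\max(300,2/\delta)$ and $n=\lfloor R^{1/0.99}\rfloor$. Form $LN$ disjoint groups of $\lfloor n/(LN)\rfloor$ new vertices, and give $N$ groups to each tree. Replace each used vertex of tree $l$ by one random vertex from each of that tree's groups.

Among the replacements of $a\le R$ vertices of one tree, each draw repeats an earlier one with probability at most $p=2RLN/n=o(1)$. So $0.05aN$ or more repeats occur with probability at most $(2p^{0.05})^{aN}$. There are at most $2^{aN}$ such sets of vertices per tree. By a union bound the new hypergraph can be made $R$-expanding, since $0.95\cdot0.99>0.9$. Its locality is $LN\le R^\delta$. In the proof of Theorem 3.3, each tree now contributes $O(1)$ counts instead of one bit. This multiplies $\Lambda$ by $O(\log N)$.

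## 4 Relation to Lattice Problems

We now prove Theorem 1.3. The main step is an unconditional statement about sums of products. In this section $\lambda=\log\log n$ and $t=\lfloor\log^2n/\lambda^6\rfloor$. An input $x=(x_1,\dots,x_t)$ consists of $t$ blocks of $m$ bits, and $N=tm$.

**Theorem 4.1** *Fix $a\ge1$. Let $n$ be large, let $2\le q\le2^{\log^4n}$ be an integer, and let $u_{ij}:\{0,1\}^m\to\{0,\dots,q-1\}$ be arbitrary functions. Define*
$$\theta(x)=\frac1q\sum_{j=1}^n\prod_{i=1}^tu_{ij}(x_i)\in\mathbb R/\mathbb Z .$$
*There is a CNF with at most $n\cdot2^{O(N\lambda^{4.5}/\log n)}$ clauses and density at least $2^{-n/\log^an}$ on which all values of $\theta$ lie in an arc of length $0.03$.*

**Proof:** *Small primes.* Let $Q$ be the product of the first $M=\lceil\log(100nq^t)\rceil$ primes. Then $Q\ge100nq^t$, $M=O(\log^6n)$, and each of these primes is at most $M^2$. Choose an integer $h$ with $|h/Q-1/q|\le1/Q$. By the Chinese remainder theorem, $h/Q\equiv\sum_{p\mid Q}h_p/p\pmod1$ for some integers $h_p$. Hence $\theta$ is everywhere within $0.01$ of
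$$\theta'(x)=\sum_{j=1}^n\sum_{p\mid Q}\frac{h_p}p\prod_{i=1}^tu_{ij}(x_i)\pmod1 .\tag{2}$$

Encode $u_{ij}(x_i)\bmod p$ by $\ell=\lceil2\log M\rceil+1=O(\lambda)$ bits. One bit says whether the residue is zero. The others give its discrete logarithm in binary, or are $0$ if the residue is zero. For each bit position, sum that bit over the $t$ blocks, and call the result a *count*. Modulo 1, the $(j,p)$ term of (2) is a function of its $\ell$ counts. There are $V=nM\ell\le n\log^7n$ counts in all.

*Concentration.* For uniform $x$, each count $Y$ is a sum of $t$ independent bits. Let $\rho=\lceil c\sqrt{t\lambda}\rceil$ for a constant $c$ to be chosen. By Hoeffding's inequality, $|Y-\mathbf EY|>\rho$ with probability at most $\gamma=2(\log n)^{-2c^2}$. By Markov's inequality, for at least half of the inputs at most $2V\gamma$ counts deviate in this way.

Among these inputs, take the most common list of deviating counts and their values. If $Y$ is on the list, let $W_Y$ consist of its listed value. Otherwise let $W_Y$ consist of the integers in $[0,t]$ within $\rho$ of $\mathbf EY$. Then $|W_Y|\le2\rho+1$, and the set
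$$\Omega=\{x:Y(x)\in W_Y\text{ for every count }Y\}$$
has density at least $\frac12(V(t+1)+1)^{-2V\gamma}$. For a large enough $c=c(a)$, this is at least $2^{-n/(2\log^an)}$.

*Interpolation.* Interpolate each term of (2) on the product of its $\ell$ sets $W_Y$, and add the results. This gives a real polynomial $\Phi$ in the encoding bits, of degree at most $D=2\rho\ell$, with $\Phi\equiv\theta'\pmod1$ on $\Omega$. Moreover, $\Omega$ is the zero set of the integer polynomial
$$\Psi=\sum_Y\prod_{v\in W_Y}(Y-v)^2 .$$
Its degree is at most $4\rho+2\le D$. The absolute values of its coefficients sum to at most $V(2t)^{4\rho+2}=n^{O(1)}$.

Every monomial of $\Phi$ or $\Psi$ depends on at most $D=O(\log n/\lambda^{1.5})$ blocks. Assign it to a set of exactly $D$ blocks that contains them. We get $\Phi=\sum_B\Phi_B$ and $\Psi=\sum_B\Psi_B$, where $\Phi_B$ and $\Psi_B$ depend only on the blocks in $B$. The number of sets $B$ is
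$$K=\binom tD\le t^D=n^{o(1)}.$$

*The CNF.* Divide $\mathbb R/\mathbb Z$ into $100K$ equal arcs. Partition the inputs by recording, for every $B$, the integer $\Psi_B(x)$ and the arc that contains $\Phi_B(x)$. There are $2^{n^{o(1)}}$ parts. Each is a CNF with at most $K2^{Dm}$ clauses, and $Dm=ND/t=O(N\lambda^{4.5}/\log n)$.

Since $\Psi$ is constant on each part, $\Omega$ is a union of parts. The largest part inside $\Omega$ has density at least $2^{-n/\log^an}$. On it $\theta'$ lies in an arc of length $0.01$, so $\theta$ lies in an arc of length $0.03$. □

**Proof of Theorem 1.3:** Take $n,q,\chi,b$ from Assumption 2.3, and let $m=\lfloor n/(t\log^{b+1}n)\rfloor$. Choose $a_\emptyset\in\mathcal R_q$ uniformly. Choose independent secrets $\xi_{i,v}\sim\chi$ for $i\le t$ and $v\in\{0,1\}^m$. For every prefix of an input define
$$a_{x_1\dots x_i}=a_{x_1\dots x_{i-1}}\,\xi_{i,x_i}+e_{x_1\dots x_i},$$
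with independent errors drawn from $\chi$. Let $y_x\in\mathbb Z_q$ be the constant coefficient of $a_x$.

*The table $(y_x)$ is pseudorandom.* Go through the pairs $(i,v)$ in lexicographic order. At step $(i,v)$, replace all elements $a_{x_1\dots x_{i-1}v}$ by independent uniform elements. At that point their parents are already independent and uniform, and $\xi_{i,v}$ is used nowhere else. So consecutive distributions differ by replacing at most $2^N$ Ring-LWE samples with uniform pairs. The rest of the table is computable from these pairs in size $2^{O(N)}$, after the other random choices are fixed by averaging.

There are $t2^m\le2^N$ steps, and $N\le n/\log^{b+1}n$. By Assumption 2.3, no test of size $2^{O(N)}$ distinguishes $(y_x)$ from uniform with constant advantage.

*The table is nearly constant on a large CNF.* In $\mathcal R$ we have $\|uv\|_\infty\le n\|u\|_\infty\|v\|_\infty$. Hence $a_x$ differs from $a_\emptyset\prod_i\xi_{i,x_i}$ by an element whose coefficients have absolute value at most $n^{2t}\le q/100$.

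The polynomial $X^n+1$ has $n$ roots $\omega_1,\dots,\omega_n$ in $\mathbb Z_q$. The constant coefficient of $u\in\mathcal R_q$ equals $n^{-1}\sum_ju(\omega_j)$. So, modulo 1, $y_x/q$ is within $0.01$ of a function $\theta$ as in Theorem 4.1. Here $u_{ij}(x_i)=\xi_{i,x_i}(\omega_j)$, with the factor $n^{-1}a_\emptyset(\omega_j)$ absorbed into $u_{1j}$.

Let $s=2^{\lceil N\lambda^5/\log n\rceil}$, and apply Theorem 4.1 with $a=b+3$. We get a CNF $Z$ with at most $s$ clauses and density at least $4/s$, on which $y_x/q$ lies in an arc of length $0.05$.

*The test.* For $r\in\{0,\lfloor q/4\rfloor\}$, let $f_r(x)$ be the sign of the representative of $y_x-r$ in $(-q/2,q/2)$. Use a fair coin when this representative is $0$. If the table is uniform, then each $f_r$ is a uniformly random function.

The two sign rules have four breakpoints on $\mathbb R/\mathbb Z$, and an arc of length $0.05$ contains at most one of them. So for our table at least one $f_r$ is constant on $Z$.

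Suppose that $s$-term DNF on $N$ variables were agnostically learnable to excess error $1/s\ge2^{-N/8}$ in time $2^{N/2}$. Apply the test of Lemma 2.1 to both functions, and accept if either run accepts. This distinguishes the table from uniform with advantage $2/3-o(1)$, a contradiction. The running time therefore exceeds
$$2^{N/2}=s^{\Omega(\log n/\lambda^5)}=s^{(\log\log s)^{1-o(1)}},$$
where we used $\log\log s=(1-o(1))\log n$. □

## 5 Conclusions

Under Assumption 2.2, the route from Fourier concentration through agnostic learning to boosting loses almost nothing. It gives the right exponent for agnostic DNF learning up to powers of $\log\log s$, and the right exponent for depth-3 circuits up to a factor $(\log s)^{o(1)}$. Since Theorem 3.1 is unconditional, a substantially faster learner would break Goldreich's generator on some expander for every choice of predicate.

The lower bound that we obtain from Ring-LWE is much smaller, and it applies only to agnostic learning. We do not know whether Theorems 1.1 and 1.2 follow from a lattice assumption, or from the security of Goldreich's generator on random hypergraphs.
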